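# Sealed-Bid Auctioning and Ordering When Buyers Cannot Verify the Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ryzin and Vulcano (2004) showed that a firm selling a replenishable good can do no better than a first-price auction with a fixed reserve price and a basestock ordering policy. Their bidders are told how many units are on hand. We ask what auctioning is worth when this number cannot be checked. We consider all sealed-bid mechanisms in which a bid specifies a price, paid on delivery, and a nonrefundable fee between 0 and $d$. The firm privately chooses its stock and which bids to fill. Holding cost is linear, values are regular, buyers are short-lived, and equilibria are symmetric. The number of buyers per period has mean $n\to\infty$ and variance $O(n)$, and obeys a central limit theorem. We find the exact leading term of the profit lost in the firm's best mechanism and equilibrium. It is $K(\gamma)\sqrt n$ if $d\sqrt n\to\gamma<\infty$, and an explicit constant times $1/d$ if $d\to0$ and $d\sqrt n\to\infty$. Suppose there are no fees, the hazard rate is increasing, and the newsvendor service level is at least 50%. Then it is optimal, up to $o(\sqrt n)$, to run a first-price auction with essentially the list price as its reserve, and at least half of the auction's advantage over list pricing is lost in the limit. At a 95% service level, 81% is lost.

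*Subject classifications:* auctions: sealed-bid, credibility; inventory: basestock policy, unobservable stock; pricing.

## Introduction

Van Ryzin and Vulcano (2004) study a firm that orders, stores, and sells a good over an infinite horizon. They prove that a standard auction with a fixed reserve price, together with a basestock policy, is optimal. In their experiments the auction generally carries less stock than a list price, and they explain that scarcity makes buyers compete.

Scarcity raises first-price bids only if buyers believe in it. The authors note (§1.2.1) that buyers have no direct knowledge of the inventory, so the mechanism must disclose it. But a firm that has persuaded buyers that it holds fourteen units may want to hold sixteen and fill two more bids. No single buyer could tell. A list-price seller faces no such temptation, because its customers' decisions do not depend on the stock. How much of the auction's advantage, then, survives when the inventory cannot be verified? And how should the firm sell and order in that case?

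We answer both questions for large markets with linear holding cost, regular values, and asymptotically normal demand with variance $O(n)$, where $n$ is the mean number of buyers per period. In such markets the optimal auction beats list pricing by an amount of order $\sqrt n$. This amount is the newsvendor's mismatch cost, part of which is due to lost sales and part to leftover stock. We optimize over all sealed-bid mechanisms in which a buyer's payment is nonnegative and depends only on his own bid and on whether he is served. We also optimize over their symmetric equilibria, including those with random stock.

1. **If losers pay nothing, a loss of order $\sqrt n$ is unavoidable, and we find its constant.** With an increasing hazard rate and a service level of at least 50%, the firm can save the cost of lost sales but not the cost of leftovers. An ordinary first-price auction achieves this, with the list price as its reserve and the list-price safety stock. For some other regular distributions the firm does strictly better by adding one low standby price and forbidding all bids between it and the reserve.

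2. **Nonrefundable fees substitute for verification, and we find the rate of exchange.** Fees start to matter at size $1/\sqrt n$. A vanishing cap $d\gg1/\sqrt n$ reduces the loss to an explicit constant times $1/d$, and no mechanism does better.

3. **Keeping the original auction is worse than not auctioning.** With the reserve price of van Ryzin and Vulcano and hidden stock, the standard equilibria of the first-price auction fall short of list pricing by an amount of order $n$.

The main step is a structural result (Lemma 5). With vanishing fees, the bids near the margin in any mechanism that loses $O(\sqrt n)$ have, in the limit, at most two prices, with a forbidden interval between them. This reduces mechanism design with a hidden action to a small deterministic problem.

### Literature Review

Akbarpour and Li (2020) call an auction credible if the seller cannot gain from a deviation that no single bidder can detect. For one good, they single out the first-price auction among optimal static auctions in which only the winner pays. Our class of mechanisms is motivated by their observation that a seller will charge each buyer the largest payment she can explain.

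The closest work is Banchio, Skrzypacz, and Yang (2025), whose seller has one good and an exogenous, privately known cost. They prove that no credible static mechanism is optimal, and that the symmetric credible ones in which only winners pay are first-price auctions with possibly restricted bids. They also show that such auctions beat posted prices and, by example, that forbidding some bids can pay. The idea that credibility can call for bid restrictions is theirs. In our problem the hidden variable is a costly choice of quantity. We go beyond impossibility by determining the second-best profit, with sharp asymptotic constants, and mechanisms that attain it. Payments by losers, which cannot restore optimality in their model, can do so in ours.

Lengwiler (1999), McAdams (2007), and Damianov and Becker (2010) study given auction formats in which the seller chooses the quantity after seeing the bids. It is a theme of that literature that adjustable supply can erode pay-as-bid competition, and Proposition 2 is an inventory version of this effect. Dana and Petruzzi (2001) and Su and Zhang (2009) study posted-price newsvendors whose customers anticipate the stock. There the firm would like to commit to more inventory, and Su and Zhang propose compensating unserved customers. Our firm would like to commit to less, and the corrective payment runs the other way.

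### Overview

Section 1 gives the model and main theorems, and §2 proves the two general theorems. Section 3 treats fixed reserve prices and large fees. Section 4 makes the comparison with list pricing and proves the third theorem. Section 5 concludes. Routine proofs are in the appendix.

### Notation

We write $\bar F=1-F$, $a^+=\max\{a,0\}$, and $v_{(k)}$ for the $k$th highest value. "Increasing" is meant weakly. The standard normal distribution function and density are $\Phi$ and $\phi$, and
$$\Psi(\zeta)=\int_{-\infty}^{\zeta}\Phi=\zeta\Phi(\zeta)+\phi(\zeta),\qquad \Psi(-\infty)=0,\quad\Psi(\infty)=\infty .$$
The ratio $\Psi(\zeta)/\Phi(\zeta)=\int_0^\infty\Phi(\zeta-u)/\Phi(\zeta)\,du$ is increasing, because $\Phi$ is log-concave.

## 1. Optimal Auctions, Model Formulation, and Statement of Main Results

### 1.1. Review of Results for Verifiable Inventory

The firm buys at unit cost $c$ with zero leadtime and pays $h>0$ for each unit with which it starts a period. Unmet demand is lost, and the criterion is long-run average profit. In each period $N$ new risk-neutral buyers arrive, where $N$ has probability mass function $g$ and mean $n$. Each wants one unit. Their values are independent draws from a continuous distribution $F$ on $[0,\bar v]$.

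**Assumption 1.** We have $F(c)>0$ and $c+h<\bar v$. On $[c,\bar v)$, $F$ has a continuous positive density $f$, and the virtual value $J(v)=v-\bar F(v)/f(v)$ is strictly increasing. It has a finite, positive derivative at $\theta=J^{-1}(c+h)$.

Both $\theta$ and $\hat c=J^{-1}(c)$ exist, since $J(c)<c$ and $J(\bar v-)=\bar v$. Let $D_v$ be the number of buyers with value at least $v$. Building on Myerson (1981), van Ryzin and Vulcano (2004, §3.4) obtain the optimal profit
$$\Pi^*=\max_z\Big\{E\sum_{i\le\min\{z,D_{\hat c}\}}\big(J(v_{(i)})-c\big)-hz\Big\}.\tag{1}$$
The expression in braces is the profit of a first-price auction with reserve $\hat c$ and a publicly known basestock level $z$. We call this the *announced auction* with $z$ units. The best list-price profit is
$$\Pi_{LP}=\max_{s,z}\big\{(s-c)E\min\{D_s,z\}-hz\big\}.$$

### 1.2. A Model with Hidden Inventory

**1.2.1. Model and Assumptions.** A *mechanism with fee cap $d\ge0$* is a publicly posted set of permitted bids. Each bid carries a *fee* $a\in[0,d]$, paid on submission, and a *price* $b\in[c,\bar v]$, paid only if the bid is filled. Different bids may carry the same fee and price, and a buyer may abstain. When $d=0$, losers pay nothing.

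The firm privately chooses a basestock level $Z$, possibly at random. It then sees the bids and chooses which to fill. A buyer knows only his own value. Conditional on being present, he faces $N'$ rivals, where $P(N'=k)=(k+1)g(k+1)/n$.

An *equilibrium* consists of a common, possibly mixed, strategy for buyers, an anonymous fill rule, and a distribution of $Z$, such that:

- for every stock level and profile of bids, the fill rule maximizes the sum of $b-c$ over the bids filled;
- every level in the support of $Z$ maximizes expected one-period profit, given the buyers' strategy;
- every buyer maximizes his expected surplus.

Ties, and bids priced exactly at $c$, may be treated in any anonymous way. Let $\Pi(d)$ be the supremum of profit over all mechanisms with cap $d$ and all their equilibria.

For asymptotic statements we fix $F$, $c$, and $h$ and consider a sequence of markets.

**Assumption 2.** As $n\to\infty$, $\operatorname{Var}N=O(n)$, and $(N-n)/\sqrt n$ converges in distribution to a centered normal variable with variance $\tau^2\ge0$.

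This includes a constant number of buyers ($\tau=0$) and Poisson arrivals ($\tau=1$).

**1.2.2. Discussion of the Model.** The model describes a firm that runs its own auction, for buyers who see neither the stock nor one another's bids. Such a firm could overstate a second price, and it can always explain a rejection by a stockout. What it can credibly promise a bidder is one payment if he is served and another if he is not. We exclude payments to buyers. Prices below $c$ are omitted because they would never be accepted.

The first-price auction belongs to this class and earns $\Pi^*$ when stock is verifiable. Thus $\Pi^*-\Pi(d)$ measures the cost of hidden inventory alone. A list price is a mechanism with a single permitted bid, so $\Pi(d)\ge\Pi_{LP}$.

Buyers live for one period and observe no history, so the firm has no reputation to protect. The distribution of bids is then the same in every period, whatever the firm does. No ordering policy can average more than the best one-period profit, and a basestock policy attains it. This is why equilibrium can be defined for one period.

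### 1.3. The Limiting Problem

Define
$$q=\bar F(\theta),\qquad \mu=\theta-c-h=\frac{q}{f(\theta)},\qquad \alpha=\frac{\mu}{\theta-c},\qquad \sigma^2=q(1-q)+\tau^2q^2 .$$
If demand were deterministic, the firm would sell $nq$ units at price $\theta$ and earn $n\mu q$. The number $\alpha$ is the newsvendor service level at that price. For $r\in[c,c+h)$, put
$$\zeta(r)=\Phi^{-1}\Big(\frac{\mu}{\theta-r}\Big),\qquad \ell(r)=\sigma\Psi(\zeta(r)),\qquad \zeta_0=\zeta(c),\qquad \ell_0=\ell(c).$$

The two benchmarks follow from standard large-market calculations, given in the appendix.

**Proposition 1.** *Under Assumptions 1 and 2:*

*(a) The announced auction with $z=nq+O(\sqrt n)$ units earns $n\mu q-O(1)$, and $\Pi^*=n\mu q-O(1)$.*

*(b) $(\Pi^*-\Pi_{LP})/\sqrt n\to K_{LP}$, where*
$$K_{LP}=\sigma(\theta-c)\phi(\zeta_0)=h\ell_0+\mu\sigma\Psi(-\zeta_0).$$

The last two terms are the costs of leftovers and of lost sales, respectively.

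For $\gamma\ge0$, a *standby plan* is a price $r\in[c,c+h)$ and an increasing function $y:[r,\theta]\to[0,\infty)$ such that
$$\int_r^\theta\big(y(\theta)-y(v)\big)\,dv\le\gamma,\qquad Y:=\int_r^\theta yf\le\ell(r),\qquad Y=\ell(r)\ \text{ if } r>c.\tag{2}$$
Define
$$K(\gamma)=\inf\Big\{\int_r^\theta(c+h-J)\,yf+h\big(\ell(r)-Y\big)\Big\},\tag{3}$$
where the infimum is over standby plans.

The interpretation is as follows. A firm that can dispose of leftovers at price $r$ will stock enough to have $\ell(r)\sqrt n$ of them on average. A buyer with value $v<\theta$ receives one with probability $y(v)/\sqrt n$. The first constraint in (2) is the fee needed to sort these buyers. The objective is the cost of selling to low values plus the cost of the units that remain unsold.

### 1.4. Statement of Main Theorems

Assumptions 1 and 2 are in force in all three theorems.

**Theorem 1.** *If $d_n\sqrt n\to\gamma\in[0,\infty)$, then*
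$$\frac{\Pi^*-\Pi(d_n)}{\sqrt n}\to K(\gamma),\qquad\text{and}\qquad 0<K(\gamma)\le h\ell_0<K_{LP}.$$

**Theorem 2.** *If $d_n\to0$ and $d_n\sqrt n\to\infty$, then*
$$d_n\big(\Pi^*-\Pi(d_n)\big)\to\frac{J'(\theta)\,(\theta-c)\,\ell_0^2}{2f(\theta)} .$$

**Theorem 3.** *Suppose that the hazard rate $f/\bar F$ is increasing and $\alpha\ge1/2$. Then $K(0)=h\ell_0$. A first-price auction with a suitable reserve $\theta+O(n^{-1/2})$ has an equilibrium that earns $\Pi(0)-o(\sqrt n)$, in which the basestock level is $\lceil nq\rceil$ and the stockout probability tends to $1-\alpha$. Moreover,*
$$\frac{\Pi(0)-\Pi_{LP}}{\Pi^*-\Pi_{LP}}\to\frac{\alpha\,\Psi(-\zeta_0)}{\phi(\zeta_0)},\qquad \zeta_0=\Phi^{-1}(\alpha).\tag{4}$$
*This limit equals $1/2$ at $\alpha=1/2$ and decreases to $0$ as $\alpha\to1$.*

The surviving share (4) depends only on the service level. It is about 24%, 19%, and 13% at service levels of 90%, 95%, and 99%.

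## 2. Analysis of the Optimal Policy

We first express the loss and the firm's stocking incentive in usable form. We then construct a family of mechanisms and show that every nearly optimal mechanism resembles one of them.

### 2.1. Preliminary Results

Let $D(Q)$ be the number of buyers selected when each is selected independently with probability $Q$. Define $D'(Q)$ likewise for a buyer's rivals, and put $w_z(Q)=P(D'(Q)<z)$. Write $\sigma_\lambda^2=\lambda(1-\lambda)+\tau^2\lambda^2$. The first lemma is proved in the appendix.

**Lemma 1.** *Suppose $z_n/n\to\lambda\in(0,1)$ and $(z_n-nQ_n)/(\sigma_\lambda\sqrt n)\to\zeta\in[-\infty,\infty]$. Then $P(D(Q_n)\le z_n)$ and $w_{z_n}(Q_n)$ tend to $\Phi(\zeta)$, and*
$$E(z_n-D(Q_n))^+/\sqrt n\to\sigma_\lambda\Psi(\zeta).$$
*If $\liminf Q_n>\lambda$, then $w_{z_n}(Q_n)=O(1/n)$.*

Let $x(v)$ and $U(v)$ be the winning probability and expected surplus of a buyer with value $v$. Let $I$ be the expected number of unsold units. Define the *loss* $\Delta$ as $n\mu q$ minus profit.

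**Lemma 2.** *In any equilibrium, and in any announced auction, $x$ is increasing and vanishes below $c$, $U(v)=\int_c^vx$, and*
$$\Delta=n\int_c^\theta(c+h-J)\,xf+n\int_\theta^{\bar v}(J-c-h)(1-x)f+hI.\tag{5}$$
*All three terms are nonnegative. Also, $\Pi(d)\le\Pi^*$.*

*Proof.* This is Myerson's argument. The function $U$ is a supremum of affine functions, and the winning probability of any bid used at $v$ is a subgradient of $U$ at $v$. Since $a\ge0$ and $b\ge c$, $U$ vanishes on $[0,c]$. This gives the first claims.

Expected revenue is $n\int(vx-U)f=n\int Jxf$, so profit is $n\int(J-c)xf-hEZ$. This is at most (1). Substituting $EZ=n\int xf+I$ and $\int_\theta^{\bar v}(J-c-h)f=\mu q$ gives (5). ∎

Let $Q(p)$ be the probability that a buyer submits a bid priced above $p$, and let $b_{(k)}$ be the $k$th highest price bid, or $c$ if there is none. Fees do not depend on the stock. Hence the $k$th unit adds
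$$M(k)=E(b_{(k)}-c)=\int_c^{\bar v}P\big(D(Q(p))\ge k\big)\,dp\tag{6}$$
to expected profit before holding cost. Set $M(0)=\infty$.

**Lemma 3.** *A level $z$ is optimal for the firm if and only if $M(z+1)\le h\le M(z)$. In any equilibrium, $Z\in\{z,z+1\}$, where $z$ is the least point of its support.*

*Proof.* The first claim holds because $M$ is decreasing. For the second, we may assume $P(Z\ge1)>0$. Then $Q(c)<1$. Otherwise a buyer would be served in periods in which all values are below $c$, contrary to Lemma 2.

When $Q<1$, $P(D(Q)>k)>0$ implies $P(D(Q)=k)>0$. By (6), $M$ is therefore strictly decreasing while positive. It equals $h$ at most once, so at most two adjacent levels are optimal. ∎

### 2.2. Two-Tier Mechanisms

Fix $r\in[c,c+h)$, the stock $z=\lceil nq\rceil$, and a cutoff $t$ near $\theta$. Buyers with values below $r$ abstain, and the others report their values. Reports of at least $t$ are *regular* and are filled first, from the top. Reports in $[r,t)$ are *standby*.

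The $(z-D_t)^+$ leftover units are assigned by an anonymous *standby rule*. We require that the resulting $x$ be increasing on $[r,t)$ and that $\int_r^tx$ be continuous in $t$. If $r>c$, we also require that no unit be kept while a standby bid is unfilled. Payments are
$$\begin{aligned}
\text{standby:}\quad& b(v)=r, && a(v)=\int_r^v\big(x(v)-x(u)\big)\,du;\\
\text{regular:}\quad& b(v)=r+\int_r^v\Big(1-\frac{x(u)}{x(v)}\Big)du, && a(v)=0 .
\end{aligned}\tag{7}$$

**Lemma 4.** *For large $n$ there is a cutoff $t=\theta+O(n^{-1/2})$ at which truthful reporting and the stock $z$ form an equilibrium, and $(z-n\bar F(t))/(\sigma\sqrt n)\to\zeta(r)$. In this equilibrium $E(z-D_t)^+=(\ell(r)+o(1))\sqrt n$, and*
$$\Delta=n\int_r^{\min\{t,\theta\}}(c+h-J)\,xf+hI+O(1).\tag{8}$$

*Proof.* For $v\ge t$ we have $x(v)=w_z(\bar F(v))>0$. A standby buyer wins only if fewer than $z$ rivals are regular, so $x$ is increasing on all of $[r,\bar v]$. In both lines of (7) the expected payment is $vx(v)-\int_r^vx$. Thus the buyers' strategy is a best response. The price $b(v)$ is increasing and at least $r$, so the fill rule, used at any stock level, is optimal for the firm.

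It remains to make $z$ optimal. Parametrize $t$ by $n\bar F(t)=z-\zeta\sigma\sqrt n$, and first hold $\zeta$ fixed. By Lemma 1, $x(t)\to\Phi(\zeta)>0$, and $x(v)\to1$ for $v>\theta$. Also
$$n\int_r^txf\le E(z-D_t)^+=O(\sqrt n),$$
so $\int_r^tx\to0$. It follows from (7) that $b(t)$ and $b(\bar v)$ both tend to $\theta$. Hence all regular prices do so uniformly.

The $(z+1)$th bid is regular if $D_t>z$ and standby if $D_t\le z<D_r$. Since $P(D_r\le z)\to0$,
$$M(z+1)\to\theta-c-(\theta-r)\Phi(\zeta).$$
This limit is strictly decreasing in $\zeta$ and equals $h$ at $\zeta(r)$. For each $n$, $M(z+1)$ is continuous in $t$ by bounded convergence. The intermediate value theorem gives $\zeta_n\to\zeta(r)$ at which $M(z+1)=h$. Then $z$ is optimal by Lemma 3, and Lemma 1 gives the expected leftover.

Finally, use (5). Values above $t$ have the same $x$ as in the announced auction with $z$ units, so they contribute $O(1)$ by Proposition 1(a). Values between $\theta$ and $t$ contribute $O(n(t-\theta)^2)=O(1)$. ∎

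### 2.3. The Form of Any Nearly Optimal Mechanism

For $p\ge c$, put
$$L_n(p)=E\big(Z-D(Q_n(p))\big)^+.$$
Bids priced above $p$ are filled first. So $L_n(p)$ is the expected number of units that are either unsold or sold at a price of at most $p$.

**Lemma 5.** *Consider a sequence of equilibria with $d_n\to0$ and $\Delta_n=O(\sqrt n)$. Then $x_n(v)\to0$ for $v<\theta$ and $x_n(v)\to1$ for $v>\theta$. Along a subsequence there are $r\in[c,c+h]$ and $\zeta\in(-\infty,\infty]$ such that:*

*(a) if $r<p<p'<\theta$, then for large $n$ no permitted bid has a price in $(p,p']$;*

*(b) $L_n(p)/\sqrt n$ tends to $0$ for $c\le p<r$ and to $\sigma\Psi(\zeta)$ for $r<p<\theta$;*

*(c) $(\theta-r)\Phi(\zeta)\ge\mu$.*

*Proof.* The limits of $x_n$ follow from (5) and monotonicity. They give $U_n(\theta)\to0$. Since $I_n=O(\sqrt n)$, they also give $z_n/n\to q$, with $z_n$ as in Lemma 3.

The functions
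$$u_n(p)=\frac{z_n-nQ_n(p)}{\sigma\sqrt n},\qquad c\le p<\theta,$$
are increasing. By Helly's selection theorem, a subsequence converges pointwise to an increasing $u$ with values in $[-\infty,\infty]$.

Suppose $u(p)>-\infty$ and $p<p'<\theta$. A bid priced in $(p,p']$ must be filled whenever fewer than $z_n$ rivals bid prices above $p$. By Lemma 1, it would give a buyer with value $\theta$ a surplus of at least
$$\Phi(u(p))(\theta-p')-d_n-o(1).$$
Because $U_n(\theta)\to0$, no such bid is permitted for large $n$. In particular $Q_n(p')=Q_n(p)$, and so $u(p')=u(p)$.

Thus for some $r\in[c,\theta]$, $u=-\infty$ on $[c,r)$ and $u$ equals a constant $\zeta>-\infty$ on $(r,\theta)$. This proves (a), and (b) follows from Lemmas 1 and 3. By (6) and bounded convergence,
$$h\ge M(z_n+1)\ge\int_c^\theta P\big(D(Q_n(p))>z_n\big)\,dp\ \longrightarrow\ \theta-c-(\theta-r)\Phi(\zeta).$$
This is (c), and it forces $r\le c+h$. ∎

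In the next two proofs we fix $p\in(r,\theta)$ and call a bid *low* if its price is at most $p$. Let $X_n$ be the supremum of the winning probabilities of low bids, or $0$ if there are none. Any buyer may submit a low bid, so
$$X_n\,(v-p)\le U_n(v)+d_n\qquad\text{for } v>p.\tag{9}$$
Taking $v=\theta$ shows that $X_n\to0$. Hence, for each $\eta>0$ and large $n$, no buyer with value above $\theta+\eta$ uses a low bid.

### 2.4. Proof of Theorem 1

By Proposition 1(a), it is enough to study the smallest attainable loss $\Delta_n$.

**Attainment.** Take a standby plan $(r,y)$. If $Y=0$, then $r=c$, and we use the rule that keeps all leftovers. There are no fees, and (8) gives $\Delta_n/\sqrt n\to h\ell_0$.

Now let $Y>0$. If $\gamma=0$, we may take $y$ constant. If $\gamma>0$, we may assume that the first inequality in (2) is strict. Indeed, mixing $y$ with a small weight on the constant function having the same $Y$ achieves this at an arbitrarily small cost.

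Extend $y$ by $y(\theta)$ to the right of $\theta$. Mark each standby report $v$ independently with probability $\pi(v)=y(v)/y(\theta)$. With probability $\kappa=Y/\ell(r)$, give the leftovers to the marked buyers in random order and then to the unmarked ones in random order. Otherwise keep them. Then
$$x(v)=\kappa\big[\pi(v)x^{1}+(1-\pi(v))x^{0}\big],$$
where $x^1\ge x^0$ are the winning probabilities of marked and unmarked buyers when leftovers are distributed. Since $\kappa=1$ if $r>c$, this is a standby rule, and Lemma 4 applies.

The probability $m_n=\int_r^t\pi f$ of being marked tends to $Y/y(\theta)>0$. By Lemma 1,
$$x^0\le w_z(\bar F(t)+m_n)=O(1/n),$$
$$nm_nx^1=E(z-D_t)^+-E\big(z-D(\bar F(t)+m_n)\big)^+=(\ell(r)+o(1))\sqrt n .$$
Therefore $\sqrt n\,x-y\to0$ uniformly on $[r,t)$.

If $y$ is constant, all fees in (7) vanish. Otherwise they are at most $n^{-1/2}\big(\int_r^\theta(y(\theta)-y)+o(1)\big)$, which is below $d_n$ for large $n$. Also $I=(\ell(r)-Y+o(1))\sqrt n$. By (8), $\Delta_n/\sqrt n$ tends to the objective in (3).

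**Lower bound.** Take any sequence of equilibria with $\Delta_n=O(\sqrt n)$. Pass to a subsequence along which $\Delta_n/\sqrt n$ tends to its lower limit and Lemma 5 holds.

By (5) and monotonicity, $\sqrt n\,x_n(v)$ is bounded for each $v<\theta$. Along a further subsequence, $\sqrt n\,x_n\to y$ pointwise on $[c,\theta)$ and $I_n/\sqrt n\to\iota<\infty$. Fatou's lemma gives
$$\lim\Delta_n/\sqrt n\ge\int_c^\theta(c+h-J)\,yf+h\iota .\tag{10}$$
We show that the right side is at least the cost of some standby plan.

*Step 1: $y=0$ on $[c,r)$, and $\iota=0$ if $r>c$.* No buyer wins at a price above his value. For $c\le v<r$, it follows that $I_n+n\int_c^vx_nf\le L_n(v)=o(\sqrt n)$. The claim follows because $y$ is increasing.

*Step 2: the fee constraint.* Fix $p\in(r,\theta)$ and let $X=\limsup\sqrt n\,X_n$. For $p<v<\theta$, (9) and bounded convergence give
$$X(v-p)\le\int_r^vy+\gamma,$$
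so $X$ is finite. By Lemma 5(a), for large $n$ a buyer with value $v$ can win only with a low bid. Hence $y(v)\le X$. Set $y(\theta)=y(\theta-)$ and let $v\uparrow\theta$ to get
$$y(\theta)(\theta-p)\le\int_r^\theta y+\gamma .$$
Letting $p\downarrow r$ gives the first inequality in (2).

*Step 3: the quantity constraint.* For fixed $p$, small $\eta$, and large $n$, the expected number of units sold to low bids is at most
$$n\int_c^{\theta-\eta}x_nf+nX_n\big(F(\theta+\eta)-F(\theta-\eta)\big).$$
Add $I_n$, divide by $\sqrt n$, and let $n\to\infty$ and then $\eta\to0$. With $Y=\int_r^\theta yf$, Lemma 5(b) gives $\sigma\Psi(\zeta)\le Y+\iota$. So $\zeta$ is finite. Lemma 5(c) now gives $r<c+h$ and $\zeta\ge\zeta(r)$. Therefore
$$Y+\iota\ge\ell(r).$$

If $Y\ge\ell(r)$, multiplying $y$ by $\ell(r)/Y$ gives a standby plan. If $Y<\ell(r)$, then $\iota>0$, so $r=c$ and $(c,y)$ is itself a standby plan. In either case the plan costs no more than the right side of (10).

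**Bounds on $K$.** The plan $(c,0)$ gives $K(\gamma)\le h\ell_0<K_{LP}$. For positivity, note that $\ell(r)\ge\ell_0$. A plan with $Y\le\ell_0/2$ costs at least $h\ell_0/2$. If $Y>\ell_0/2$, then (2) gives
$$\mu\,y(\theta)\le\gamma+Y\big/\min_{[c,\theta]}f,$$
so $y(\theta)\le CY$ with $C$ independent of the plan. At least half of $Y$ then lies a fixed distance below $\theta$, and the cost is again bounded away from zero. ∎

### 2.5. Proof of Theorem 2

The $O(1)$ term in Proposition 1(a) is $o(1/d_n)$, so we may again work with $\Delta_n$.

**Attainment.** Let $r=c$ and fix $\eta>0$. Define $s<t$ by
$$n\big(F(t)-F(s)\big)=P_n:=(1+\eta)(\theta-c)\,\ell_0\sqrt n/d_n .$$
Since $\sqrt n\ll P_n\ll n$, we have $\theta-s\sim P_n/(nf(\theta))$. Give the leftovers first to the pool $[s,t)$ in random order, then to reports in $[\hat c,s)$ from the top, and to no one else. This is a standby rule, so Lemma 4 applies.

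A member of the pool wins with probability $x^P\le(\ell_0+o(1))\sqrt n/P_n$. Every fee is at most $(t-c)x^P$, which is below $d_n$ for large $n$. Both $I$ and the values of $x$ outside the pool are the same as in the announced auction. Thus
$$\Delta_n\le O(1)+x^P\,n\int_s^\theta(c+h-J)f\le(1+\eta+o(1))\,\frac{J'(\theta)(\theta-c)\ell_0^2}{2f(\theta)\,d_n}.$$
Let $\eta\to0$.

**Lower bound.** Take equilibria with $\Delta_n=O(1/d_n)=o(\sqrt n)$. Pass to a subsequence along which $d_n\Delta_n$ tends to its lower limit and Lemma 5 holds. Fix $p\in(r,\theta)$, $\eta\in(0,\theta-p)$, and a positive number $\ell<\sigma\Psi(\zeta)$.

By (5), $U_n(\theta-\eta)=O(\Delta_n/n)=o(d_n)$. Hence (9) gives
$$X_n\le\frac{(1+o(1))\,d_n}{\theta-\eta-p}.\tag{11}$$

We now account for the $L_n(p)$ units that are unsold or sold to low bids. By (5), the unsold units and those sold to values below $\theta-\eta$ number $O(\Delta_n)=o(\sqrt n)$.

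Let $T_n$ be the supremum of the values that use low bids. If $T_n>\theta$, then $x_n\le X_n\le1/2$ on $(\theta,T_n)$, and (5) gives $n(T_n-\theta)^2=O(1/d_n)$. Low bids from values above $\theta$ therefore receive
$$O\big(nX_n(T_n-\theta)^+\big)=O(\sqrt{nd_n})=o(\sqrt n)$$
units.

By Lemma 5(b), low bids from values in $[\theta-\eta,\theta]$ must then receive at least $\ell\sqrt n$ units for large $n$. They receive them with density at most $nX_nf_\eta$ per unit of value, where $f_\eta$ is the maximum of $f$ on this interval. On the same interval, $c+h-J(v)\ge j_\eta(\theta-v)$, where $j_\eta\to J'(\theta)$ as $\eta\to0$.

A mass $m$ placed to the left of $\theta$ with density at most $A$ has first moment about $\theta$ of at least $m^2/(2A)$. So (5) gives
$$\Delta_n\ge\frac{j_\eta\,\ell^2}{2X_nf_\eta}.$$
Insert (11), and let $\eta\downarrow0$, $p\downarrow r$, and $\ell\uparrow\sigma\Psi(\zeta)$. We obtain
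$$\lim d_n\Delta_n\ge\frac{J'(\theta)\,\sigma^2(\theta-r)\Psi(\zeta)^2}{2f(\theta)} .$$
Lemma 5(c) implies $\zeta\ge\zeta_0$. Since $\Psi$ and $\Psi/\Phi$ are increasing,
$$(\theta-r)\Psi(\zeta)^2\ge\mu\frac{\Psi(\zeta)^2}{\Phi(\zeta)}\ge\mu\frac{\Psi(\zeta_0)^2}{\Phi(\zeta_0)}=(\theta-c)\Psi(\zeta_0)^2 .\qquad∎$$

The mechanism that attains this bound sells leftovers at cost, to buyers who have paid for standby tickets. The firm earns its margin on these sales from the tickets, which are paid for whatever it stocks. It therefore has no reason to order more on their account.

## 3. Some Extensions

### 3.1. The First-Price Auction with a Fixed Reserve

Consider the mechanism that permits all prices of at least $s\in(c,\bar v)$ and charges no fees. Call an equilibrium *standard* if values below $s$ abstain and the others use the usual bid function for the equilibrium distribution of stock:
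$$B(v)=v-\frac{\int_s^vx}{x(v)},\qquad x(v)=E\,w_Z(\bar F(v)).\tag{12}$$
If $Z\equiv0$, every bid is a best response, and we use the bid function for $Z\equiv1$.

**Proposition 2.** *Under Assumptions 1 and 2, standard equilibria exist, and every sequence of them earns $n(s-c-h)^+\bar F(s)+o(n)$.*

The proof is in the appendix. To first order, the reserve simply becomes a list price. The function $(s-c-h)\bar F(s)$ is uniquely maximized at $\theta$, so the reserve $\hat c$ does worse than list pricing by an amount of order $n$. If $\hat c\le c+h$, profit per buyer tends to zero.

### 3.2. Large Fees

With a large enough cap, nothing is lost, whatever the size of the market.

**Proposition 3.** *Under Assumption 1, if $N$ is constant or Poisson and $d\ge\bar v-c$, then $\Pi(d)=\Pi^*$.*

*Proof.* Let $z$ attain (1). The case $z=0$ is trivial. Otherwise let $x$, $U$, and $B$ belong to the announced auction with $z$ units. Optimality of $z$ gives $E[J(v_{(z)})-c;\,D_{\hat c}\ge z]\ge h$.

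The density of $v_{(z)}$ on $[\hat c,\bar v]$ is $n\rho xf$, where
$$\rho(v)=\frac{P(D'(\bar F(v))=z-1)}{P(D'(\bar F(v))\le z-1)} .$$
The binomial and Poisson families have monotone likelihood ratios, so $\rho$ is decreasing. Also $x(B-J)f=(U\bar F)'$, and $U\bar F$ vanishes at $\hat c$ and at $\bar v$. Integration by parts gives
$$E\big[B(v_{(z)})-J(v_{(z)});\,D_{\hat c}\ge z\big]=-n\int_{\hat c}^{\bar v}U\bar F\,d\rho\ge0 .$$
Thus the first-price bids have $M(z)\ge h$. Put $\lambda=h/M(z)\in(0,1]$, and attach to the report $v\ge\hat c$ the payments
$$b(v)=c+\lambda\big(B(v)-c\big),\qquad a(v)=(1-\lambda)\,x(v)\big(B(v)-c\big)\le\bar v-c.$$
Expected payments and the order of prices are unchanged, so truthful reporting and the original fill rule remain optimal. The $z$th unit is now worth exactly $h$, so $z$ is optimal by Lemma 3. ∎

## 4. Comparisons to a List-Price Policy

By Theorem 1 and Proposition 1, the share of the auction's advantage that survives tends to $1-K(\gamma)/K_{LP}$. In the regime of Theorem 2 it tends to one. We now evaluate $K$.

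### 4.1. Theoretical Comparisons

**4.1.1. No Fees: Proof of Theorem 3.** When $\gamma=0$, $y$ is constant. Since $\int_r^\theta Jf=r\bar F(r)-\theta\bar F(\theta)$, the average of $c+h-J$ over values in $[r,\theta]$ is
$$G(r)=c+h-r+\frac{(\theta-r)\,q}{\bar F(r)-q}.$$
Because $G(c)>h$, the best plan with $r=c$ has $y=0$. Hence, for every $F$ satisfying Assumption 1,
$$K(0)=\min\Big\{h\ell_0,\ \inf_{c<r<c+h}G(r)\,\ell(r)\Big\}.\tag{13}$$

Suppose the hazard rate is increasing. It is then at most $1/\mu$ on $[r,\theta]$. With $\omega=(\theta-r)/\mu$, this gives $\bar F(r)\le qe^\omega$, and so
$$G(r)\ge(\theta-r)\Big[1-\frac1\omega+\frac1{e^\omega-1}\Big]\ge\frac{\theta-r}{2}.$$
The last step is the inequality $\coth(\omega/2)\ge2/\omega$. Next,
$$(\theta-r)\,\ell(r)=\sigma\mu\frac{\Psi(\zeta(r))}{\Phi(\zeta(r))}\ge(\theta-c)\,\ell_0 .\tag{14}$$
The condition $\alpha\ge1/2$ says that $\theta-c\ge2h$. Therefore $G(r)\ell(r)\ge h\ell_0$, and $K(0)=h\ell_0$.

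For the plan $(c,0)$, standby bids never win and can be dropped. The prices (7) are then those of the first-price auction with reserve $t$. Permitting prices above $b(\bar v)$ changes nothing, since $b(\bar v)$ already wins surely. Lemmas 4 and 1 give the reserve, the stock, and the stockout probability.

Finally, the surviving share is $\mu\sigma\Psi(-\zeta_0)/K_{LP}$, which is (4). Its ratio to the lost share is
$$\frac{\mu\Psi(-\zeta_0)}{h\Psi(\zeta_0)}=\frac{\Psi(-\zeta_0)/\Phi(-\zeta_0)}{\Psi(\zeta_0)/\Phi(\zeta_0)} .$$
This equals 1 at $\zeta_0=0$ and decreases to 0 as $\zeta_0\to\infty$. ∎

**4.1.2. A Standby Price Can Be Strictly Better.** The hazard rate condition in Theorem 3 cannot be dropped. Fix $c$, $h$, and $\mu$, and hence $\alpha$. As $r\uparrow c+h$,
$$(c+h-r)\Psi(\zeta(r))=(\theta-r)\big(1-\Phi(\zeta(r))\big)\Psi(\zeta(r))\to0 .$$
Choose $r>c$ for which this quantity is below $h\Psi(\zeta_0)$.

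For small $\eta>0$, take a smooth $J$ on $[c,\bar v]$ with $J'>0$, $J(v)<v$ for $v<\bar v$, $J(\bar v)=\bar v$, and
$$J(v)=c+h-\eta(\theta-v)\quad\text{on }[c+h,\theta].$$
This is the virtual value of $\bar F(v)=\frac12\exp\big(-\int_c^v du/(u-J(u))\big)$, which satisfies Assumption 1. Here $\bar F(r)/q\ge\eta^{-1/(1-\eta)}$, so $G(r)\to c+h-r$ as $\eta\to0$. By (13), $K(0)<h\ell_0$ for small $\eta$.

In this market many buyers have values near $c+h$. Selling leftovers to them at a price just below $c+h$ recovers nearly all of the holding cost.

**4.1.3. Uniform Values.** For the distributions used in the experiments of van Ryzin and Vulcano, (3) reduces to a problem in one variable.

**Proposition 4.** *If $F$ is uniform with density $f$ and satisfies Assumption 1, then for every service level,*
$$K(\gamma)=\min_{0\le Y\le\ell_0}\Big\{h(\ell_0-Y)+\frac{(\theta-c)Y^2}{Y+\gamma f}\Big\},$$
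*with $0/0=0$. The minimum is attained at $Y=\min\{\ell_0,\ \gamma f(\alpha^{-1/2}-1)\}$.*

*Proof.* Here $c+h-J(v)=2(\theta-v)$. For given $r$ and $Y>0$, (2) bounds the height of $y$ by $(\gamma+Y/f)/(\theta-r)$. The cheapest $y$ is a step of that height adjacent to $\theta$. The integral in (3) then equals $(\theta-r)Y^2/(Y+\gamma f)$.

If $r>c$, then $Y=\ell(r)\ge\ell_0$. By (14), such a plan is no better than $r=c$, $Y=\ell_0$. The remaining objective is convex in $Y$, and differentiation gives the minimizer. ∎

### 4.2. Numerical Comparisons

Table 1 evaluates these formulas for the base case of van Ryzin and Vulcano: $c=1$, values uniform on $[0.75,1.25]$, and constant $N$. The entries are large-market limits, not finite-market computations.

**Table 1.** Limiting performance with hidden inventory, in percent.

| $h$ | Service level | Profit with reserve $\hat c$, relative to $\Pi^*$ | Surviving advantage, $\gamma=0$ | $\gamma=1$ | $\gamma=10$ |
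|---|---|---|---|---|---|
| 0.01 | 92 | 99.8 | 22 | 27 | 69 |
| 0.05 | 67 | 93.8 | 40 | 79 | 98 |
| 0.10 | 43 | 55.6 | 54 | 96 | >99 |

As a check on scale, take $h=0.01$ and $n=1{,}000$. The approximation $n\mu q-K_{LP}\sqrt n$ gives a list-price profit of 28.547, against the 28.544 that those authors report.

Keeping the reserve $\hat c$ does most harm at high holding costs, which is where auctions were found to be most useful. Fees are also most effective there. At $h=0.01$ a large $\gamma$ is needed, so small fees help only in very large markets.

## 5. Conclusions

Part of the gain from auctioning a replenishable good comes from allocating scarce units well, and part from carrying less safety stock. Under the conditions of Theorem 3, a sealed-bid seller who cannot prove its inventory and does not charge losers keeps only the first part, which is at most half. This adds a reason to those van Ryzin and Vulcano give for the persistence of list prices. Nonrefundable fees recover the second part, at the rates given in Theorems 1 and 2.

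The results have limits. They concern one-round mechanisms with private bids, and the equilibrium most favorable to the firm. They do not cover reputation or ascending auctions, which remain credible and optimal in the single-good models of Akbarpour and Li and of Banchio et al. We have not determined the best mechanism with small fees in a fixed finite market, or in markets where $N$ fluctuates on the scale of its mean.

## Appendix

**Proof of Lemma 1.** We have $\operatorname{Var}D(Q)=nQ(1-Q)+Q^2\operatorname{Var}N=O(n)$, uniformly in $Q$. If $\zeta$ is finite, then $Q_n\to\lambda$. Write
$$D(Q_n)-nQ_n=\big(D(Q_n)-NQ_n\big)+Q_n(N-n).$$
The central limit theorem conditional on $N$, together with Assumption 2, shows that this sum divided by $\sigma_\lambda\sqrt n$ is asymptotically standard normal. The variance bound gives uniform integrability. This proves the claims about $D$ for finite $\zeta$. For infinite $\zeta$ they follow from the variance bound alone.

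The identity $kP(D(Q)=k)=nQ\,P(D'(Q)=k-1)$ gives
$$w_z(Q)=\frac{E[D(Q);\,D(Q)\le z]}{nQ}.$$
For finite $\zeta$, $D(Q_n)/(nQ_n)\to1$ in $L^1$, so $w_{z_n}(Q_n)\to\Phi(\zeta)$. Infinite $\zeta$ follows by monotonicity in $Q$. If $\liminf Q_n>\lambda$, the same identity and Chebyshev's inequality give $w_{z_n}(Q_n)\le P(D(Q_n)\le z_n)=O(1/n)$ for large $n$. ∎

**Proof of Proposition 1.** (a) The sum in (1) equals $\int_{\hat c}^{\bar v}\min\{D_s,z\}\,dJ(s)$. Also $n\mu q=\int_\theta^{\bar v}ED_s\,dJ(s)$ and $hz=\int_{\hat c}^\theta z\,dJ(s)$. The loss of the announced auction is therefore
$$E\Big[\int_{\hat c}^\theta(z-D_s)^+dJ(s)+\int_\theta^{\bar v}(D_s-z)^+dJ(s)\Big]\ge0 .$$

Let $W=\sup_s|D_s-n\bar F(s)|+|z-nq|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that, given $N\ge1$,
$$P\Big(\sup_s|D_s-N\bar F(s)|>u\ \Big|\ N\Big)\le2e^{-2u^2/N}.$$
With Assumption 2 and $z=nq+O(\sqrt n)$, it gives $EW^2=O(n)$.

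By Assumption 1 there are $C_1,C_2>0$ with $|\bar F(s)-q|\ge C_1|s-\theta|$ and $|J(s)-J(\theta)|\le C_2|s-\theta|$ on $[c,\bar v)$. Both integrands above are at most $W$ and vanish when $|s-\theta|>W/(C_1n)$. The loss is thus at most $2C_2EW^2/(C_1n)=O(1)$.

(b) The profit from list price $s$ and stock $z$ is
$$n(s-c-h)\bar F(s)-(s-c-h)E(D_s-z)^+-hE(z-D_s)^+ .$$
Positive profit requires $s>c+h$. The first term is uniquely maximized at $\theta$, where it equals $n\mu q$. A loss of $O(\sqrt n)$ therefore forces $s\to\theta$ and $z-n\bar F(s)=O(\sqrt n)$.

Along a subsequence on which $(z-n\bar F(s))/(\sigma\sqrt n)\to\zeta$, Lemma 1 bounds the lower limit of the loss divided by $\sqrt n$ from below by
$$\sigma\big[\mu\Psi(-\zeta)+h\Psi(\zeta)\big].$$
The price $s=\theta$ attains this bound. It is minimized where $\Phi(\zeta)=\alpha$, with value $K_{LP}$. Combine this with (a). ∎

**Proof of Proposition 2.** *Existence.* For real $\omega\ge0$, let $Z$ have mean $\omega$ and be supported on $\{\lfloor\omega\rfloor,\lceil\omega\rceil\}$. The bids (12) are the usual symmetric equilibrium among buyers given this stock. They are continuous in $\omega$, and independent of $\omega$ on $[0,1]$. Hence each $M(k)$ is continuous in $\omega$.

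The firm's optimal levels are consecutive integers, bounded by $n\bar v/h$. Their convex hull is an upper hemicontinuous correspondence in $\omega$. Kakutani's theorem gives a fixed point, which is a standard equilibrium.

*Profit.* The firm can stock either $0$ or $\lceil n\bar F(s)\rceil$ units, and every price is at least $s$. This gives the lower bound.

For the upper bound, pass to a subsequence with $z_n/n\to\lambda$. If $\lambda=0$, profit is $o(n)$. Otherwise let $p=s$ if $\lambda\ge\bar F(s)$, and let $p$ solve $\bar F(p)=\lambda$ if not. By Lemma 1 and the monotonicity of $w_z$ in $z$, $x_n(v)\to1$ for $v>p$. So (12) gives $B_n\le p+o(1)$ uniformly, and profit is at most
$$n(p-c-h)^+\bar F(s)+o(n).$$
If $p=s$, we are done. If $p>s$, it suffices to show that $p\le c+h$.

Fix $A>0$ and define $v_n\to p$ by $n\bar F(v_n)=z_n+A\sigma_\lambda\sqrt n$. Then $x_n(v_n)\to\Phi(-A)>0$, while $x_n\to0$ on $[s,p)$. Hence $B_n(v_n)\to p$, and
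$$h\ge M(z_n+1)\ge\big(B_n(v_n)-c\big)P(D_{v_n}>z_n)\to(p-c)\Phi(A).$$
Let $A\to\infty$. ∎
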